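# The Memory Required for Asymptotically Optimal Active Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M\ge3$ processes is anomalous, $K$ of them can be observed at a time, and each time step costs $c$. Cohen and Zhao showed that their deterministic DGF policy asymptotically minimizes the Bayes risk as $c\to0$. We ask how far its memory can be reduced, counting the states of a time-invariant, possibly randomized controller. For $K\ge2$ and any two distributions with finite positive divergences, asymptotic optimality is possible if and only if the number of states grows faster than $\log(1/c)$.

For bounded lattice log-likelihood ratios, we find, up to constant factors, the number of states needed to come within a factor $1+\epsilon$ of the asymptotic risk. If an optimal allocation leaves some normal process unobserved at each step, this number is $\log(1/c)\log^{K-1}(1/\epsilon)$, for small $\epsilon$ down to order $1/\log(1/c)$. Otherwise it is $\log(1/c)\,\epsilon^{-(M-2)}$, down to order $1/\sqrt{\log(1/c)}$. For log-likelihood ratios with bounded density and finite variance, the dependence on $1/\epsilon$ is polynomial in the latter range. We find its exponent when $K=1$ and when all normal processes must be observed at each step.

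***Index Terms***— Sequential detection, anomaly detection, active hypothesis testing, finite memory, lower bounds.

## I. Introduction

A target is hidden in one of $M$ cells, and a decision maker probes $K$ cells per time step. A probe returns a sample from $g$ if the cell holds the target and from $f$ otherwise. Each step costs $c$, and a wrong declaration costs $1$. We study how much the decision maker must remember in order to search at nearly the minimal cost.

The question arises when the search runs on a small device, such as a sensor node or a spectrum scanner. It also bears on the comparison of policies, since asymptotically optimal policies are often preferred to one another on grounds of implementation complexity.

### A. A Case of Hypothesis Testing with Finite Memory

Put $b=\log(1/c)$. Building on Chernoff [2], Cohen and Zhao [1] showed that the minimal Bayes risk is asymptotic to $cb/I^*$ for an explicit rate $I^*$. Their DGF policy attains this risk by ranking the cells according to their sum log-likelihood ratios (LLRs). They note that it carries evidence from one visit of a cell to the next, unlike the memoryless tests used for infinitely many processes [3].

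This memory is substantial. Even for integer LLRs, storing $M-1$ differences of sums over a range of order $b$ takes order $b^{M-1}$ states.

The classical theory of Hellman and Cover [4] gives a much smaller benchmark. For two hypotheses and bounded LLRs, order $b$ states are necessary and sufficient for error probability $c$. For unbounded LLRs, two states suffice. That theory allows unlimited time, whereas an asymptotically optimal search can waste only a vanishing fraction of its evidence.

### B. Main Results

Let $Q^*(c,\epsilon)$ be the least number of states of a time-invariant controller with risk at most $(1+\epsilon)cb/I^*$. Call the problem *saturated* if the rate $I^*$ can be attained only by probing all $M-1$ empty cells at every step. For fixed $M\ge3$ we prove the following.

1. For $K\ge2$ and any $f,g$ with finite positive divergences, asymptotic optimality is possible with $Q(c)$ states if and only if $Q(c)/b\to\infty$.

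2. For bounded lattice LLRs and small $\epsilon$,
$$
Q^*(c,\epsilon)\asymp
\begin{cases}
b\,\log^{K-1}(1/\epsilon), & \text{if unsaturated and } \epsilon\ge C_0/b,\\[2pt]
b\,\epsilon^{-(M-2)}, & \text{if saturated and } \epsilon\ge C_0/\sqrt b,
\end{cases}
$$
where $C_0$ is a constant. In the first case, a risk within $O(c)$ of the exact minimum takes order $\log(1/c)\,(\log\log(1/c))^{K-1}$ states.

3. For LLRs with bounded density and finite variance, and small $\epsilon\ge C_0/\sqrt b$, the ratio $Q^*/b$ lies between constant multiples of $\epsilon^{-\min(K,M-1)/2}$ and $\epsilon^{-(3M-5)/2}$. The first is the true order when $K=1$, and the second when the problem is saturated.

The lower bounds allow randomization, and all our constructions are deterministic.

### C. Related Work

The model of [1] has been extended to heterogeneous cells [5], general sampling constraints [6], and switching costs [7]. Second-order terms in sequential design were studied by Keener [8], Lalley and Lorden [9], and Peng and Cheng [10]. These works place no limit on memory.

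Our construction borrows three ideas from this literature. Keeping a probe on a cell until a threshold is reached is used in [7]. That an inward drift gives bounded excess delay goes back to [9]. An exponential potential for the imbalance among cells is used by Kartik, Nayyar and Mitra [11].

On the finite-memory side, the closest works are [4], its extension to a choice of experiments [12], and its fixed-horizon version [13]. See [14] for a survey. We know of no earlier bound on the memory needed to approach the optimal expected delay of an active test.

### D. Organization

Section II formulates the problem. Section III presents the policies and the main theorems, and Section IV treats continuous observations. Section V gives examples, and Section VI concludes. Full proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

Let $M\ge3$ and $1\le K\le M$. Hypothesis $H_m$, that the target is in cell $m$, has prior probability $\pi_m>0$. Its law and expectation are $\mathbf P_m$ and $\mathbf E_m$. Samples are independent given the hypothesis. Throughout, $D_g=D(g\|f)$ and $D_f=D(f\|g)$ are positive and finite.

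**Definition 1.** A *controller* has a finite set of states and an initial state $s_0$. Some states are terminal and carry a decision $\delta$. In any other state, the controller draws a set $\phi$ of $K$ cells from a law that depends on the state. It then draws the next state from a law that depends on the state, on $\phi$, and on the $K$ samples. The first time that the state $s_n$ is terminal is $\tau$.

The controller may be designed for the given $c$. It has no external clock, so any counter is part of its state.

### B. Objective

Let $\alpha_m=\mathbf P_m(\delta\ne m)$ and $P_e=\sum_m\pi_m\alpha_m$. The Bayes risk is
$$R=P_e+c\sum_m\pi_m\mathbf E_m\tau .$$
Put $N=M-1$. We say that the problem is in *regime G* if $K=M$ or $D_g\ge D_f/N$, and then set $k=K-1$. Otherwise it is in *regime F*, and $k=K$. Thus $k$ is the number of probes that DGF assigns to cells other than the leader. The optimal rate of [1] is
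$$I^*=\mathbf 1_{\rm G}\,D_g+kD_f/N ,$$
where $\mathbf 1_{\rm G}$ indicates regime G. The problem is *saturated* if $k=N$.

We seek $Q^*(c,\epsilon)$, the least number of states of a controller satisfying
$$R\le(1+\epsilon)\,cb/I^*. \tag{1}$$
If there is no such controller, $Q^*=\infty$.

### C. Notations

Let $\ell=\log(g/f)$, let $S_i(n)$ be the sum LLR of cell $i$ at time $n$, and put $K'=\min(K,N)$. The model is *lattice* if $\ell$ takes finitely many values, all in $d\mathbb Z$ for some $d>0$. Binary symmetric sensors are an example.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They, the constants $C_0$ and $\epsilon_0$, and those implicit in $\asymp$ may depend on $(M,K,f,g,\pi)$, but not on $c$ or $\epsilon$.

## III. The Deterministic Carry Policy

### A. The Policy

The policy tries the candidates $m=1,2,\dots,M,1,2,\dots$ in turn. Each *trial* starts afresh and either accepts or rejects its candidate. The first acceptance ends the search.

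Evidence is measured by two *scores* $u,v$. These are functions of a sample with values in $d\mathbb Z$ such that
$$\mathbf E_f e^{u}\le1,\qquad \mathbf E_g e^{v}\le1,\qquad \mathbf E_g u>0,\qquad \mathbf E_f v>0. \tag{2}$$
In a lattice model we take $u=\ell$ and $v=-\ell$.

In a trial of $m$, the other $N$ cells are its *rivals*. Every cell has a register $U_i$, initially zero. Each step probes $k$ rivals and adds their scores $v$ to their registers. In regime G it also probes $m$ and adds its score $u$ to $U_m$.

The evidence against rival $j$ is $V_j=U_m+U_j$. At the end of a step, the trial accepts if $V_{\min}=\min_jV_j\ge b$, and rejects if $V_{\min}<-a$. Here $a$ is a large constant times $\epsilon b$. We use two ways of choosing the rivals and limiting the registers.

**The cyclic trial.** Let $t=\lceil1/\epsilon\rceil$. Number the rivals modulo $N$, and probe rivals $n+1,\dots,n+k$ at step $n$. Whenever the *spread* $\max_jV_j-V_{\min}$ exceeds $t$, *reset* every $V_j$ to $V_{\min}$. Only $V$ and $n \bmod N$ are stored.

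**The carry trial.** This trial requires $k<N$ and $|u|,|v|\le B$, where $B\in d\mathbb Z$. Let $t$ be a multiple of $B$ of order $\log(1/\epsilon)$, fixed in the Appendix. There are three phases.

1. *Opening (regime F only).* Probe the rivals in the cyclic order above for $t/B-1$ steps.

2. *Main phase.* Start with any $k$ rivals probed, and call the others *idle*. After adding the scores of each step, do the following.
   - While some probed rival has $U_j\ge t$, move its probe to an idle rival whose register is below $t$. If there is no such idle rival, *carry*: subtract $t$ from all rival registers and add $t$ to $U_m$.
   - If some rival then has $U_j<-5Nt$, *reset*: set all rival registers to zero and subtract $(5N+3)t$ from $U_m$.

3. *Closing.* Once $V_{\min}\ge b-t^2$, probe the $k$ rivals with the lowest registers at each step, without carries or resets. Reject if $t^3$ such steps pass without acceptance.

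A carry leaves $V$ unchanged. In the main phase a rival is released only just after it crosses $t$, so a released register has boundedly many possible values. This is what makes the exponent depend on $K$ rather than $M$.

### B. Performance Analysis

**Theorem 1 (lower bound).** *For $1/b\le\epsilon\le\epsilon_0$,*
$$Q^*(c,\epsilon)\ge\kappa\, b\,\log^{K'-1}(1/\epsilon). \tag{3}$$
*If, in addition, the problem is saturated, $\ell$ has finite variance under $f$ and $g$, and $\epsilon\ge b^{-1/2}$, then*
$$Q^*(c,\epsilon)\ge\kappa\, b\,\epsilon^{-(M-2)}. \tag{4}$$

*Proof:* The details are in Appendix A, and the idea is as follows. We map each state to a point of $\mathbb R^N$, using the logarithms of its probabilities of leading to a given wrong declaration. Condition (1) forces this point to follow the true LLR vector closely, whatever the states were designed to represent.

For (3), it must do so even on unlikely sample paths of length about $\log(1/\epsilon)$. A pursuit argument shows that these paths reach order $\log^{K'}(1/\epsilon)$ different points under every probing rule. For (4), the controller has no efficient way to steer, so the point diffuses almost freely for order $\epsilon^{-2}$ steps. ∎

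**Theorem 2 (exact order for lattice models).** *Let the model be lattice and $\epsilon\le\epsilon_0$.*

*(a) If the problem is unsaturated and $\epsilon\ge C_0/b$, then $Q^*(c,\epsilon)\asymp b\log^{K-1}(1/\epsilon)$.*

*(b) If the problem is saturated and $\epsilon\ge C_0/\sqrt b$, then $Q^*(c,\epsilon)\asymp b\,\epsilon^{-(M-2)}$.*

*Proof:* Theorem 1 gives the lower bounds. Appendix B shows that carry trials attain (a) and cyclic trials attain (b). ∎

The next two statements are also proved in Appendix B.

**Corollary 1.** *Let $K\ge2$. Controllers with at most $Q(c)$ states can achieve $R\sim cb/I^*$ as $c\to0$ if and only if $Q(c)/\log(1/c)\to\infty$.*

**Corollary 2.** *Let the model be lattice and unsaturated, and let $R^*$ be the infimum of the risk over all strategies. For every sufficiently large constant $\Delta$, the least number of states that achieves $R\le R^*+\Delta c$ is of order $\log(1/c)\,(\log\log(1/c))^{K-1}$ as $c\to0$.*

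### C. Comparison with the DGF Policy

In [1], DGF is explained through makespan scheduling: the rivals are jobs, and those furthest from completion are served first. Theorem 2 shows that the ability to balance the jobs also governs memory.

If some rival can be left idle, large imbalances can be made exponentially rare, and registers of logarithmic range suffice. If none can, the imbalance is a driftless random walk. Confining it to a range $t$ then wastes a fraction of order $1/t$ of the evidence.

Thus, for a lattice model in regime G, the last probe raises $I^*$, but using it fully changes the dependence on $1/\epsilon$ from polylogarithmic to polynomial.

## IV. Extension to Continuous Observations

With continuous observations, the controller must also round its evidence. This rules out a polylogarithmic dependence on $1/\epsilon$ for every $K$.

**Theorem 3.** *Suppose that $\ell$ has a bounded density and finite variance under both $f$ and $g$. For $C_0/\sqrt b\le\epsilon\le\epsilon_0$,*
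$$\kappa\, b\,\epsilon^{-K'/2}\le Q^*(c,\epsilon)\le C\, b\,\epsilon^{-(3M-5)/2}.$$
*Moreover, $Q^*\asymp b\,\epsilon^{-1/2}$ if $K=1$, and $Q^*\asymp b\,\epsilon^{-(3M-5)/2}$ if the problem is saturated.*

*Proof:* See Appendix C. ∎

## V. Examples

Let $M=5$. The table gives the order of $Q^*(c,\epsilon)/\log(1/c)$ in the ranges of Theorems 2 and 3. Binary symmetric sensors are in regime G. The second row is a model simulated in [1], with exponential rates $0.5$ under $f$ and $10$ under $g$. There $D_g\approx2.05$ and $D_f/4\approx4$, so $K=4$ is already saturated.

| Model | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|---|
| Binary symmetric | $1$ | $\log(1/\epsilon)$ | $\log^2(1/\epsilon)$ | $\log^3(1/\epsilon)$ | $\epsilon^{-3}$ |
| Exponential | $\epsilon^{-1/2}$ | at least $\epsilon^{-1}$ | at least $\epsilon^{-3/2}$ | $\epsilon^{-5}$ | $\epsilon^{-5}$ |

## VI. Conclusion

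With two or more probes, the guarantee of the DGF policy can be kept with any number of states growing faster than $\log(1/c)$, and with no fewer. For lattice models we found the tradeoff between memory and risk up to constant factors. For continuous observations, the exponent in the unsaturated case with $K\ge2$ remains open. Our lower bounds do not cover controllers that are given a free clock.

## VII. Appendix

Throughout, $1/b\le\epsilon\le\epsilon_0$ with $\epsilon_0$ sufficiently small. In particular, $b$ is large.

### A. Proof of Theorem 1

#### 1) An embedding of the states

A superscript $s$ means that the controller is started in state $s$. Fix $m$, and for $j\ne m$ define
$$X_j(s)=\log\bigl(1+\mathbf P_j^s(\delta=m)/c\bigr).$$
At a terminal state, $X_j\ge b$ if the decision is $m$, and $X_j=0$ otherwise.

Let $\xi_j(n)$ be the increment of $S_m-S_j$ at step $n$, and put
$$Z_j(n)=\xi_j(n)-\bigl[X_j(s_n)-X_j(s_{n-1})\bigr].$$
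After $\tau$, the state is frozen and $\xi=Z=0$.

The process $e^{X_j(s_n)}$ is a $\mathbf P_j$-martingale. The one-step likelihood ratio of $\mathbf P_j$ to $\mathbf P_m$ is $e^{-\xi_j}$. Hence, with $\psi(z)=e^{-z}-1+z\ge0$,
$$\mathbf E_m^s e^{-Z_j(1)}=1,\qquad \mathbf E_m^sZ_j(1)=\mathbf E_m^s\psi(Z_j(1)). \tag{5}$$

Define the *waste* of a nonterminal state by
$$\mu(s)=\sum_{j\neq m}\mathbf E_m^s\psi(Z_j(1))+\Bigl[NI^*-\sum_{j\ne m}\mathbf E_m^s\xi_j(1)\Bigr], \tag{6}$$
and put $\mu=0$ at terminal states. Given $\phi$, the mean of $\sum_j\xi_j$ is $ND_g+(K-1)D_f$ if $m\in\phi$, and $KD_f$ otherwise. So the bracket is nonnegative. Let $W_m=\mathbf E_m\sum_n\mu(s_n)$.

**Lemma 1.** *If $R<\infty$, then $0\le\frac1N\sum_m\pi_mW_m\le I^*R/c-b+C$.*

*Proof:* By (5), $\mu(s)=NI^*-\sum_j\mathbf E_m^s[X_j(s_1)-X_j(s)]$ at nonterminal states. Put $z=P_e/c$, so that $X_j(s_0)\le\log(1+z/\pi_{\min})$. Since $X$ is bounded and $\mathbf E_m\tau<\infty$, telescoping gives
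$$W_m/N\le I^*\mathbf E_m\tau-b(1-\alpha_m)+\log(1+z/\pi_{\min}).$$
The average of the right side under $\pi$ is
$$I^*R/c-b-(I^*-bc)z+\log(1+z/\pi_{\min}).$$
Since $bc\le I^*/2$, the sum of the last two terms is bounded above uniformly in $z\ge0$. ∎

The proof does not use finiteness of the state set. Taking the history as the state, every strategy satisfies
$$R\ge c(b-C)/I^*. \tag{7}$$

Now fix a controller satisfying (1). Take $m=1$ and drop this subscript. Call $h(s)=X_2(s)$ the *height* of $s$. By (1) and Lemma 1,
$$W\le C\epsilon b,\qquad \mathbf E\tau\le Cb,\qquad \mathbf P(\delta=1)\ge\tfrac12,\qquad h(s_0)\le\log(1+Cb)<b/4. \tag{8}$$
The *occupation* of a set $\mathcal B$ of states is $\mathbf E\sum_{n<\tau}\mathbf 1\{s_n\in\mathcal B\}$.

**Lemma 2.** *There are constants $A,\kappa_0>0$ with the following property. If $\mathcal B$ has occupation at most $\kappa_0b$ and $r\ge A$, then there are at least $b/(12r)$ nonterminal states outside $\mathcal B$ whose heights lie in $[b/4,3b/4]$ and are pairwise more than $r$ apart.*

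*Proof:* Let $E$ be the part of $[b/4+A,3b/4]$ not covered by the intervals $[h(s),h(s)+A]$ with $s\notin\mathcal B$ nonterminal. On $\{\delta=1\}$, every point of $E$ is crossed by an upward step of the height. The height increment is $\xi_2-Z_2$, and
$$(\xi_2-Z_2-A)^+\le(\xi_2-A+1)^++\psi(Z_2).$$
Therefore the Lebesgue measure of $E$ satisfies
$$\tfrac12|E|\le A\kappa_0b+\mathbf E\sum_{n\le\tau}(\xi_2(n)-A+1)^++W .$$
Since $\ell$ is integrable and $\mathbf E\tau\le Cb$, a large $A$ makes the middle term at most $b/32$. Take $\kappa_0=1/(32A)$, and $\epsilon_0$ so small that $W\le b/32$. Then $|E|\le3b/16$, so the covered part has length at least $b/4$.

That part is covered by states with heights in $[b/4,3b/4]$. Take a maximal family of such states with heights pairwise more than $r$ apart. Each member accounts for a length of at most $2r+A\le3r$. ∎

#### 2) The general bound

Since $f\ne g$, there are $0<\ell_0<\ell_1$ and $p\in(0,1/2]$ such that each of the events $\ell\in[\ell_0,\ell_1]$ and $\ell\in[-\ell_1,-\ell_0]$ has probability at least $p$ under both $f$ and $g$. Put
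$$L=\Bigl\lfloor\frac{\log(1/\epsilon)}{2KM\log(1/p)}\Bigr\rfloor,\qquad T=ML,\qquad \mu_T(s)=\mathbf E^s\sum_{n<T}\mu(s_n).$$
Then $p^{KT}\ge\sqrt\epsilon$.

**Lemma 3.** *If $h(s)\in[b/4,3b/4]$ and $\mu_T(s)\le\sqrt\epsilon/3$, then at least $\kappa L^{K'}$ states have height within $CL$ of $h(s)$.*

*Proof:* Start the controller at $s$, with all $S_i(0)=0$.

*Step 1: Tracking.* Let $Y_j(n)=\sum_{i\le n}Z_j(i)$. By (5), $\psi(Y_j)$ is a nonnegative submartingale and $\sum_j\mathbf E^s\psi(Y_j(T))\le\mu_T(s)$. Also, $\psi(z)>1/e$ for $|z|>1$. Doob's inequality gives
$$\mathbf P^s\Bigl(\max_{j,\;n\le T}|Y_j(n)|>1\Bigr)\le e\,\mu_T(s)<\sqrt\epsilon. \tag{9}$$

*Step 2: Pursuit.* Fix $y\in\{1,\dots,L\}^M$. We update an auxiliary integer vector $\zeta$, initially $y$, until it has at most $M-K'$ distinct entries. Group the cells into classes with equal entries.

While there are more than $M-K'$ classes, there are at least two. Moreover, whichever set $\phi$ is drawn, some class lies entirely inside $\phi$. Choose such a class by a fixed rule. Move it up by one if it is the lowest class, and down by one otherwise.

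This keeps $\zeta$ in $\{1,\dots,L\}^M$ and lowers $\sum_i(\zeta_i-\min\zeta)$ by at least one. The pursuit therefore ends within $T$ steps.

After each update of $\zeta$, prescribe the range of the new sample of each probed cell $i$. Ask for $\ell\in[\ell_0,\ell_1]$ if the current $S_i$ is below $\ell_0(\zeta_i-y_i)$, and for $\ell\in[-\ell_1,-\ell_0]$ otherwise. By induction, as long as the prescriptions are met,
$$|S_i-\ell_0(\zeta_i-y_i)|\le\ell_1\quad\text{for all } i.$$

With probability at least $p^{KT}\ge\sqrt\epsilon$, the prescriptions are met until the pursuit ends or the controller stops. By (9), on some such path $|Y_j|\le1$ throughout. Along that path, with the convention $X_1\equiv0$,
$$\bigl|X_j(s_n)-X_j(s)-\ell_0[(\zeta_1-y_1)-(\zeta_j-y_j)]\bigr|\le2\ell_1+1\quad\text{for all } j. \tag{10}$$
The height thus moves by at most $CL<b/4$, so the controller does not stop. Let $s_y$ be its state when the pursuit ends.

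*Step 3: Counting.* If $i$ and $j$ are in the same final class, (10) shows that $s_y$ determines $y_i-y_j$ up to an additive constant. There are boundedly many partitions into classes, each with at most $M-K'$ parts. Hence a given state equals $s_y$ for at most $CL^{M-K'}$ of the $L^M$ vectors $y$. ∎

By the Markov property, $\mathbf E\sum_{n<\tau}\mu_T(s_n)\le TW$. So the set $\{\mu_T>\sqrt\epsilon/3\}$ has occupation at most $CT\sqrt\epsilon\,b\le\kappa_0b$. Apply Lemma 2 to this set, with $r$ a large multiple of $L$. Lemma 3 then gives $\kappa b/L$ disjoint sets of $\kappa L^{K'}$ states each. This proves (3).

#### 3) The saturated bound

Let $\mathcal G$ be the set of nonterminal states with $\mu\le C_1\epsilon$. By (8), we can fix $C_1$ so that the complement of $\mathcal G$ has occupation at most $\kappa_0b/20$. The next lemma implies (4). Its proof uses Lindeberg's replacement method.

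**Lemma 4.** *Under the assumptions of (4), the points $X(s)$, $s\in\mathcal G$, occupy at least $\kappa b\,\epsilon^{-(N-1)}$ unit cubes of the integer grid in $\mathbb R^N$.*

*Proof:* Let $\phi^*$ be the only action containing all of $2,\dots,M$. Any other action has a strictly smaller rate, so (6) gives $\mathbf P^s(\phi\ne\phi^*)\le C\mu(s)$. Let $\Xi_r$ be the sum of $r$ independent copies of $\xi$ under $\phi^*$. Each coordinate of $\Xi_r$ has mean $rI^*$.

*Step 1: Smoothing.* Let $\omega$ be the characteristic function of the centered variable $-\ell-D_f$ under $f$. On some interval around zero, $|\omega(\theta)|\le e^{-\kappa\theta^2}$ and $|\omega'(\theta)|\le C|\theta|$.

Choose a smooth characteristic function $\omega_0$ supported in that interval, for example the normalized autocorrelation of a narrow smooth bump. Let $\chi\in\mathbb R^N$ be independent of everything else, with independent coordinates having characteristic function $\omega_0$.

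Let $p_r$ be the density with characteristic function $\omega_0\omega^r$. Fourier inversion gives $\|p_r\|_\infty\le C(r+1)^{-1/2}$. For $i=1,2$, the function $\theta^i\omega_0\omega^r$ has $L^2$ norm at most $C(r+1)^{-i/2-1/4}$, and its derivative has $L^2$ norm at most $C(r+1)^{-i/2+1/4}$. Carlson's inequality $\|w\|_1^2\le C\|\hat w\|_2\|\hat w'\|_2$ therefore gives
$$\|p_r^{(i)}\|_1\le C(r+1)^{-i/2}.$$

Choose $\rho$ with $\mathbf P(|\chi|\le\rho)\ge0.9$. Let $\mathcal U$ be the closed $\rho$-neighborhood of $X(\mathcal G)$, and put
$$F_r(x)=\mathbf P(x+\Xi_r+\chi\in\mathcal U).$$
Given the samples of cell 1, the coordinates of $\Xi_r+\chi$ are independent, with densities that are translates of $p_r$. Hence
$$|\nabla F_r|\le C(r+1)^{-1/2},\qquad |\nabla^2F_r|\le C(r+1)^{-1}.$$
Also, $F_0\ge0.9$ on $X(\mathcal G)$.

*Step 2: One step.* Let $s$ be nonterminal and $x=X(s)$, so that $X(s_1)=x+\xi-Z$. The gradient bound and the bound on $\mathbf P^s(\phi\ne\phi^*)$ give
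$$|\mathbf E^sF_r(x+\xi)-F_{r+1}(x)|\le C\mu(s)(r+1)^{-1/2}.$$
Next consider
$$\bigl|F_r(x+\xi-Z)-F_r(x+\xi)+\nabla F_r(x)\cdot Z\bigr|.$$
It is at most $C|Z|(r+1)^{-1/2}$ if $|Z|>1$, and at most $C|Z|(1+|\xi|)(r+1)^{-1}$ if $|Z|\le1$.

By (5) and (6), $|\mathbf E^sZ|\le\mu(s)$ and $\mathbf E^s\min(|Z|,|Z|^2)\le C\mu(s)$. Using Cauchy–Schwarz on $\{|Z|\le1\}$, we obtain
$$|\mathbf E^sF_r(X(s_1))-F_{r+1}(x)|\le C\Bigl[\frac{\mu(s)}{\sqrt{r+1}}+\frac{\sqrt{\mu(s)}}{r+1}\Bigr]. \tag{11}$$

*Step 3: Many steps.* Now let $T=\lfloor\kappa_1\epsilon^{-2}\rfloor\le\kappa_1b$, with $\kappa_1$ chosen below, and put
$$\lambda(s)=\sum_{n<T}\frac{\mathbf E^s\mu(s_n)}{\sqrt{T-n}}.$$
Sum (11) with $r=T-n-1$ over $n<T\wedge\tau$. Cauchy–Schwarz and $\sum_{i\ge1} i^{-3/2}<\infty$ give
$$F_T(X(s))\ge0.9\,\mathbf P^s(s_T\in\mathcal G)-C\bigl(\lambda(s)+\sqrt{\lambda(s)}\bigr).$$
So there is a constant $\lambda_0>0$ such that $F_T(X(s))\ge0.7$ outside
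$$\mathcal B=\{s:\ \lambda(s)>\lambda_0\ \text{ or }\ \mathbf P^s(s_T\notin\mathcal G)>0.1\}.$$
By the Markov property and Markov's inequality, $\mathcal B$ has occupation at most
$$2\sqrt T\,W/\lambda_0+10\,(T+\kappa_0b/20).$$
By (8), this is at most $\kappa_0b$ if $\kappa_1$ is small.

*Step 4: Counting.* Let $s\notin\mathcal B$. With probability at least $0.8$, the height coordinate of $X(s)+\Xi_T+\chi$ is within $C\sqrt T$ of $h(s)+TI^*$. The density of this vector is at most $CT^{-N/2}$. Hence $\mathcal U$ has volume at least $\kappa T^{N/2}$ in that slab. So $X(\mathcal G)$ occupies at least $\kappa T^{N/2}$ unit cubes within bounded distance of the slab.

Lemma 2, with $r$ a large multiple of $\sqrt T$, provides $\kappa b/\sqrt T$ well-separated slabs. The total is at least $\kappa bT^{(N-1)/2}$. ∎

### B. Proof of Theorem 2 and the Corollaries

For scores satisfying (2), put $I=\mathbf 1_{\rm G}\mathbf E_gu+k\,\mathbf E_fv/N$. By Jensen's inequality, $\mathbf E_fu<0$ and $\mathbf E_gv<0$. We use two classical inequalities, for $x>0$.

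- *Lorden* [15]: a random walk whose increments have mean $\nu>0$ and second moment $\nu_2$ exceeds $x$ after at most $x/\nu+\nu_2/\nu^2$ steps in expectation.
- *Hájek–Rényi* [16]: if $\Sigma_n$ are partial sums of independent centered variables with variances at most $\nu_2$, and $\nu>0$, then $\mathbf P(|\Sigma_n|\ge x+\nu n\text{ for some }n)\le\nu_2/(\nu x)$.

Let $\sigma$ be the length of a trial of $m$. We will verify two conditions.

**(T1)** Under $H_j$, $j\ne m$, the trial accepts with probability at most $c$, and $\mathbf E_j\sigma\le C\epsilon b$.

**(T2)** Under $H_m$, it accepts with probability $q\ge1/2$, and $\mathbf E_m\sigma\le qb/I+C\epsilon b$.

**Lemma 5.** *Conditions (T1) and (T2) imply $R\le(1+C\epsilon)cb/I$.*

*Proof:* Under $H_m$, the expected number of rounds through the candidates that are begun is at most $1/q\le2$. Thus $\alpha_m\le2Nc$ and $\mathbf E_m\tau\le b/I+C\epsilon b$. Finally, $\epsilon b\ge1$. ∎

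Let $\mathcal L_j$ be the total amount removed from $V_j$ by resets, and put $\tilde V_j=V_j+\mathcal L_j$. A bar denotes the average over the rivals.

Under $H_j$, (2) makes $e^{V_j}$ a supermartingale, because resets only lower $V_j$. Hence
$$\mathbf P_j(\sup V_j\ge x)\le e^{-x}. \tag{12}$$
This proves the first half of (T1) for both trials.

Under $H_m$, the average of the $\tilde V_j$ is a random walk with drift $I$, whichever rivals are probed. Wald's identity gives
$$I\,\mathbf E_m\sigma=\mathbf E_m\bar V(\sigma)+\mathbf E_m\bar{\mathcal L}(\sigma). \tag{13}$$
Below, finiteness of expected lengths is obtained by first applying the estimates to $\sigma\wedge n$.

#### 1) The cyclic trial

**Lemma 6.** *Let $\epsilon\ge b^{-1/2}$, and let the scores have finite second moments under $f$ and $g$. The cyclic trial satisfies (T1) and (T2) and has at most $C(b/d)(t/d)^{N-1}$ states. The constants depend on the scores only through upper bounds on their second moments and lower bounds on the absolute values of their means.*

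*Proof:* The count holds because, between steps, $V_{\min}\in[-a,b)$ and the spread is at most $t$.

Under $H_j$, the process $\tilde V_j\ge V_j$, read every $N$ steps, is a random walk with negative drift. Lorden's inequality gives $\mathbf E_j\sigma\le Ca$, which completes (T1).

Under $H_m$, write $\tilde V_j(n)=nI+\beta_j(n)+\Sigma_j(n)$. Here $\Sigma_j$ has independent centered increments, and $\beta_j$ is deterministic, periodic and bounded, with $\sum_j\beta_j=0$. Put
$$\Phi=\sum_j(V_j-\bar V-\beta_j)^2.$$
Adding the scores raises $\Phi$ by at most $C$ in conditional mean. A reset at spread $x>t$ lowers $\Phi$ by at least $x^2/4\ge tx/4$, and lowers each $V_j$ by at most $x$. Therefore $\mathbf E_m\mathcal L_j\le C\,\mathbf E_m\sigma/t$.

The last increment of $\bar V$, before any reset, has mean absolute value at most $C\sqrt{\mathbf E_m\sigma}$. So (13) gives
$$I\,\mathbf E_m\sigma\le qb+t+C\sqrt{\mathbf E_m\sigma}+C\,\mathbf E_m\sigma/t .$$
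For $\sigma\wedge n$ the same holds with $1$ in place of $q$. Hence $\mathbf E_m\sigma\le Cb$, and then $\mathbf E_m\sigma\le qb/I+C\epsilon b$. These constants do not depend on $a$.

Rejection requires $\mathcal L_j>a/2$ or $\tilde V_j<-a/2$ for some $j$. By the Markov and Hájek–Rényi inequalities, this has probability at most $C(\epsilon b+1)/a$. This is at most $1/2$ when $a$ is a large multiple of $\epsilon b$. ∎

#### 2) The carry trial

**Lemma 7.** *In an unsaturated lattice model, the carry trial, with a suitable $t\asymp\log(1/\epsilon)$, satisfies (T1) and (T2) and has at most $Cb\,t^{K-1}$ states.*

*Proof:* Since $t\le C\log b$, every fixed power of $t$ is $o(b)$.

*Step 1: Counting states.* Between steps of the main phase, probed rivals have registers in $[-5Nt,t)$, and idle rivals have registers in $(-t,t+B)$. The idle registers in fact lie in $[0,B)\cup[t,t+B)$. This holds from the start in regime G, and from the first carry or reset in regime F.

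In regime G, $U_m$ has $O(b)$ values and $K-1$ rivals are probed. In regime F, $U_m$ is a multiple of $t$, so it has $O(b/t)$ values, and $K$ rivals are probed. Both cases give $O(bt^{K-1})$ states.

The remaining states belong to the opening, the closing, or the time before the first carry or reset in regime F, when $U_m=0$. Including clocks, their number is polynomial in $t$.

We record two further facts. First, a reset lowers every $V_j$ by an amount between $t$ and $(5N+5)t$. Second, let $n_j$ count the steps in which $m$ or $j$ is probed. At any time $n$ up to the end of the main phase,
$$\text{spread}\le C\min(n,t)\le C(n_j+1)\quad\text{for every rival } j. \tag{14}$$
The last inequality holds in regime G because $n_j=n$, and in regime F because of the opening.

*Step 2: Resets under $H_m$.* Put $w_j=e^{\eta(\bar V-V_j)}$ and $\Phi=\sum_jw_j$, for a small constant $\eta>0$. The increments of $\bar V-V_j$ due to the scores are bounded, with conditional mean
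$$-\bigl(\mathbf 1\{j\in\phi\}-k/N\bigr)D_f. \tag{15}$$
Since $k<N$, for small $\eta$ the weight of a probed rival does not increase in conditional mean. In the main phase, an idle rival has $w_j\le e^{3\eta t}$. So $\Phi$ starts this phase at no more than $Ne^{3\eta t}$ and has drift at most $Ce^{3\eta t}$.

Just before a reset, one register is below $-5Nt$ and an idle one is above $-t$. Then $\bar V-V_{\min}\ge4t$, so the reset lowers $\Phi$ from at least $e^{4\eta t}$ to $N$. The number $J$ of resets thus satisfies
$$\mathbf E_mJ\le Ce^{-\eta t}(1+\mathbf E_m\sigma).$$
Let $t$ be the least multiple of $B$ exceeding $(2/\eta)\log(1/\epsilon)$, so that $te^{-\eta t}\le\epsilon$. Since $\bar V\le b+Ct^3$, (13) gives
$$\mathbf E_m\sigma\le Cb,\qquad t\,\mathbf E_mJ\le C\epsilon b, \tag{16}$$
with constants that do not depend on $a$.

*Step 3: The closing phase under $H_m$.* Condition on the state at which this phase begins. The probed rivals have the $k$ largest weights, and $\min_jw_j\le1$. For $k\ge1$ this gives
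$$\sum_j\bigl(\mathbf 1\{j\in\phi\}-k/N\bigr)w_j=\frac1N\sum_{j\text{ probed},\ i\text{ idle}}(w_j-w_i)\ge\frac{\Phi/N-1}{N}.$$
By (15) and a second-order expansion, for small $\eta$ the next value of $\Phi$ has conditional mean at most $(1-\kappa)\Phi+C$. This also holds for $k=0$, when $\Phi\equiv N$.

Put $\Psi=\Phi\,e^{\eta'(\bar V-b)}$, where $\eta'>0$ satisfies $e^{2B\eta'}(1-\kappa)\le1-\kappa/2$. Initially, $\Psi\le e^{Ct-\eta't^2}\le1$. The drift of $\Psi$ is at most
$$e^{\eta'(\bar V-b)}(C-\kappa\Phi/2).$$
This is positive only if $\Phi$ is below a constant, in which case $\bar V\le V_{\min}+C<b+C$.

A random walk with positive drift spends a bounded expected time in each unit interval. Summing over the unit intervals below $b+C$ gives $\mathbf E_m\Psi(\sigma)\le C$. Since $V_{\min}(\sigma)<b+2B$, it follows that
$$\mathbf P_m(\bar V(\sigma)\ge b+x)\le Ce^{-\eta x}\qquad(x\ge0). \tag{17}$$

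After $t^3$ closing steps, $\bar V$ is below $b+t$ with probability at most $e^{-\kappa t^3}$, by Hoeffding's inequality. Together with (17), this bounds the probability of a timeout by $C\epsilon$. No other rejection is possible in this phase.

*Step 4: Early rejection under $H_m$.* For small constants $\gamma,\kappa>0$, the process $\exp(-\gamma\tilde V_j+\kappa n_j)$ is a supermartingale. Rejection before the closing requires $\tilde V_j<-a/2$ or $\mathcal L_j>a/2$ for some $j$. By (16), its probability is at most
$$Ne^{-\gamma a/2}+C\epsilon b/a.$$
This is at most $1/4$ when $a$ is a large multiple of $\epsilon b$. Hence $q\ge1/2$.

At such a rejection, $\bar V$ is at most the spread. Paths with a reset therefore contribute at most $Ct\,\mathbf E_mJ\le C\epsilon b$ to $\mathbf E_m\bar V(\sigma)$. On paths without a reset, some $\tilde V_j(\sigma)$ is negative. Since
$$\mathbf E_m\bigl[e^{\kappa n_j};\ \tilde V_j(\sigma)<0\bigr]\le1,$$
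(14) shows that these paths contribute at most $C$.

Adding the contribution of the closing phase from Step 3 gives $\mathbf E_m\bar V(\sigma)\le qb+C\epsilon b$. Now (13) and (16) prove (T2).

*Step 5: A wrong candidate.* Under $H_j$, (12) shows that the closing contributes at most $t^3e^{t^2-b}\le C$ to the expected length.

Evaluate all quantities at the time $\sigma'$ when the trial ends or the closing begins, omitting any reset made in that last step. Then $V_j\ge-a-2B$. Since $\tilde V_j+\kappa n_j$ is a supermartingale,
$$\mathbf E_j\tilde V_j\le0,\qquad \kappa\,\mathbf E_jn_j+\mathbf E_j\mathcal L_j\le a+2B .$$
In regime G, $\sigma'=n_j$, and (T1) follows.

In regime F, let $i\ne j$ be a rival. By (14) and the comparable sizes of the reset losses,
$$\tilde V_i\le\tilde V_j+C(n_j+1+\mathcal L_j).$$
Thus $D_f\,\mathbf E_jn_i=\mathbf E_j\tilde V_i\le Ca$. Since $\sigma'$ is at most the sum of the $n_i$ over all rivals, (T1) follows here too. ∎

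#### 3) Completing the proofs

In a lattice model, $I=I^*$. Applying Lemmas 5–7 with $\epsilon$ divided by a large constant gives the upper bounds of Theorem 2.

By (7) and Theorem 2(a), $R^*=cb/I^*+O(c)$ under the assumptions of Corollary 2. The corollary is then the case $\epsilon\asymp1/b$ of Theorem 2(a).

In Corollary 1 we have $K'\ge2$. By (3), asymptotic optimality forces $\liminf Q(c)/b\ge\kappa\log(1/\epsilon)$ for every small fixed $\epsilon$. This proves necessity.

For sufficiency, let $\ell_B$ be $\ell$ clipped to $[-B,B]$. Let $u$ be $\ell_B-\log\mathbf E_fe^{\ell_B}$ rounded down to $d\mathbb Z$. Define $v$ in the same way from $-\ell$ and $g$. By dominated convergence, these bounded scores satisfy (2) for large $B$ and small $d$, and $I\to I^*$ as $B\to\infty$ and $d\to0$.

Lemmas 5 and 6 then show that, for each fixed $\epsilon>0$, $Q^*(c,\epsilon)=O(b)$ as $c\to0$. So any budget with $Q(c)/b\to\infty$ eventually meets (1) for every fixed $\epsilon$. With (7), this proves sufficiency. ∎

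### C. Proof of Theorem 3

*Lower bounds.* Let $s\in\mathcal G$. By Markov's inequality, with probability at least $1/2$ the first step from $s$ has $|Z|\le C\sqrt\epsilon$ and $|\xi|\le C$.

For every action, $\xi$ falls in a given ball of radius $C\sqrt\epsilon$ with probability at most $C\epsilon^{K'/2}$. Indeed, if $K<M$, the $K$ new LLRs are linear functions of $\xi$. If $K=M$, the same holds for $N$ of them once the remaining one is fixed. Hence
$$\#\{s':\ |X(s')-X(s)|\le C\}\ge\kappa\,\epsilon^{-K'/2}. \tag{18}$$

Lemma 2, with constant $r$ and $\mathcal B$ the complement of $\mathcal G$, now gives $Q^*\ge\kappa b\,\epsilon^{-K'/2}$.

In the saturated case $K'=N$. Apply (18) to one state of $\mathcal G$ from each cube in Lemma 4. Every $s'$ is counted boundedly often, so
$$Q^*\ge\kappa b\,\epsilon^{-(N-1)-N/2}=\kappa b\,\epsilon^{-(3M-5)/2}.$$

*Upper bounds.* Let $d=\sqrt\epsilon$ and $u=d\lfloor\ell/d+\vartheta\rfloor$. Since $\ell$ has no atoms, $\mathbf E_fe^u$ is continuous in $\vartheta$. It is at most $1$ at $\vartheta=0$ and at least $1$ at $\vartheta=1$. Choose $\vartheta$ so that it equals $1$.

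Then $\mathbf E_ge^{-(\ell-u)}=1$ and $|\ell-u|\le d$, so
$$D_g-\mathbf E_gu=\mathbf E_g\psi(\ell-u)\le d^2=\epsilon.$$
Define $v$ in the same way from $-\ell$, with $f$ and $g$ exchanged. Then $I\ge I^*-2\epsilon$, and the constants of Lemma 6 are uniform in $\epsilon$. Cyclic trials therefore achieve risk at most $(1+C\epsilon)cb/I^*$ with $Cb\,\epsilon^{-(3M-5)/2}$ states.

For $K=1$ we use a trial with a single register. Its list of cells is $\{m\}$, with score $u$, in regime G. In regime F it is the set of rivals, with score $v$. The trial makes two passes through the list, starting the register from zero at each cell.

In the first pass, it probes each cell until the register leaves $(-\sqrt b,\sqrt b)$. In the second, it does so until the register leaves $(-\sqrt b,b)$. Any downward exit rejects, and completing both passes accepts. This takes $O(b/d)$ states.

Under a wrong hypothesis, the exponential of the register is a supermartingale at one of the listed cells. So the first pass is survived with probability at most $e^{-\sqrt b}$, and the second with probability at most $c$. By Lorden's inequality, the expected length is $O(\sqrt b)$.

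Under $H_m$, the Hájek–Rényi inequality gives $1-q\le C/\sqrt b$, and Lorden's inequality gives $\mathbf E_m\sigma\le b/I+C\sqrt b$. Thus (T1) and (T2) hold, and Lemma 5 applies. Dividing $\epsilon$ by a large constant in both constructions completes the proof. ∎
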